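# An Exponential Gain from the Linear Combination of Multi-Class Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guermeur's linear ensemble methods combine the softmax outputs of multi-class SVMs (M-SVMs). We ask how large their gain can be. For fixed $\epsilon>0$, large $Q$ and $d\ge Q^9$, we construct $Q$-category problems in dimension $d$ on which an ensemble containing a suitably regularized linear Weston–Watkins machine reaches error $\epsilon$ from $Q^{O(1)}d$ examples. Every machine with a dot-product or radial kernel and at most $d^{c(\epsilon)Q}$ support vectors has error at least $1-\epsilon$, however it is trained. This extends to every bounded kernel on the unit ball of $\ell_2$, provided the coordinates used are chosen after the kernel and margins below an arbitrarily small threshold count as errors. For $d=Q^9$, and under confidence assumptions that the example satisfies, the exponent is optimal up to a factor $O(\ln^3Q)$.

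**Keywords:** Ensemble methods, M-SVMs, Kernel lower bounds.

## 1 Introduction

In [7], Guermeur trains the four main M-SVMs, normalizes their outputs with a softmax, and fits on fresh data a linear map with values in the simplex. He bounds the capacity of this last stage and reports a gain of about one point of recognition rate. Since the combiner is so simple, one might expect its gains to be modest, and within reach of a single machine with a better kernel. We show that when the categories are numerous, the same procedure can bring the error from nearly 1 to nearly 0, and a change of kernel can only compete at an exponential cost.

Classical lower bounds for kernel machines concern classification without error [3,4]. The later ones known to us concern the quadratic loss [1,6,8,9] or functions of bounded norm [5,10], and the learners shown to outperform kernels are typically neural networks. Our bound applies to the probability of error, approaches 1, and needs no norm constraint for the usual kernels. Our learner is the unmodified procedure of [7]. Kamath et al. [9] observe that explicit error bounds for arbitrary randomized kernels face a barrier from circuit complexity. We do not break that barrier: our kernels are either invariant, or deterministic and fixed before the coordinates are chosen.

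Several ideas are borrowed. Hiding each variable among many copies comes from [13], and mixing in an easy component that reveals the hidden structure comes from [5]. The ranked form of the Weston–Watkins minimizers is described in [14]. The use of Ramsey's theorem is in the spirit of [16]. We also use the sensitivity bound of [12] and rational approximation [2,11].

Section 2 fixes the framework. Section 3 gives the construction and its analysis, and Section 4 the converse. Section 5 concludes.

## 2 M-SVMs and linear ensemble methods

The description space $\mathcal X$ is the unit ball of $\ell_2$, with canonical basis $(e_\omega)_{\omega\in\mathbb N}$. The set of categories is $[\![1,Q]\!]$, and $U_Q$ is the probability simplex. For $h:\mathcal X\to\mathbb R^Q$ and a random pair $(X,Y)$, let
$$\Delta h_k=\tfrac12\Big(h_k-\max_{l\ne k}h_l\Big),\qquad \mathrm{err}_\gamma(h)=P\big(\Delta h_Y(X)\le\gamma\big),\qquad \mathrm{err}=\mathrm{err}_0 .$$

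**Definition 1 (expansions).** A *$\kappa$-expansion* on $x_1,\dots,x_m$ is a function with components $h_k=b_k+\sum_i\alpha_{ik}\kappa(x_i,\cdot)$. We set $\|\alpha\|=\max_k\sum_i|\alpha_{ik}|$. A function on $\mathcal X^2$ is *invariant* if it is unchanged when one permutation of the coordinates is applied to both arguments. An *invariant expansion* has components $h_k=b_k+\sum_i\kappa_{ik}(x_i,\cdot)$, where the $\kappa_{ik}$ are arbitrary invariant functions.

By the representer theorem, an M-SVM with kernel $\kappa$ returns a $\kappa$-expansion on its training points. Dot-product and radial kernels are invariant.

The linear Weston–Watkins (WW) machine [15] minimizes
$$\sum_{i=1}^m\ell\big(h(x_i),y_i\big)+\lambda\|\bar h\|^2,\qquad \ell(u,y)=\sum_{k\ne y}(1+u_k-u_y)_+,$$
over the functions $h_k=\langle w_k,\cdot\rangle+b_k$ with $\sum_kh_k=0$, where $\|\bar h\|^2=\sum_k\|w_k\|^2$.

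**Definition 2 (the ensemble).** A first $m$-sample is used to train $N$ machines $h^{(j)}$. The first one is the linear WW machine and the others are arbitrary. Let $g^{(j)}$ be the softmax of $h^{(j)}$. A *combiner* is a function
$$\bar g=\sum_{j=1}^N\theta_jS_j\,g^{(j)},$$
where $\theta\in U_N$ and the matrices $S_j$ are column-stochastic. The *ensemble* $\hat g$ is a combiner minimizing the empirical risk on a second, independent $m$-sample. The loss is either quadratic, $\|\bar g(x)-t_y\|_2^2$ with $t_y$ the one of $Q$ coding of $y$, or the cross-entropy $-\ln\bar g_y(x)$.

These combiners are exactly those parameterized by the polytope $V_{N,Q}$ in Proposition 1 of [7].

## 3 Gain of the combination

**Theorem 1.** *For every $\epsilon\in(0,1)$, there are $c>0$ and $Q_0$ with the following property. For all integers $Q\ge Q_0$ and $d\ge Q^9$, there is a family $\mathcal P$ of distributions, each with descriptions in a coordinate subspace of dimension at most $d$, such that:*

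*(i) For every $P\in\mathcal P$ and both losses, if $N\le d$ and $Q^{13}\le\lambda\le m/(Q^{11}d)$, then $\mathbb E\,\mathrm{err}(\hat g)\le\epsilon$.*

*(ii) For every $P\in\mathcal P$, every invariant expansion $h$ on at most $d^{cQ}$ points of the support of $X$ has $\mathrm{err}(h)\ge1-\epsilon$.*

*(iii) For every bounded kernel $\kappa$ and every $\gamma>0$, there is $P\in\mathcal P$ for which every $\kappa$-expansion $h$ on at most $d^{cQ}$ points of the support of $X$ has $\mathrm{err}_{\gamma\|\alpha\|}(h)\ge1-\epsilon$.*

Take $m=Q^{24}d$, $\lambda=Q^{13}$, $Q$ large, and the four machines of [7] with the linear kernel. Each machine then has error at least $1-\epsilon$, while their combination has expected error at most $\epsilon$. Statement (ii) also covers data-dependent choices of the invariant kernel, and linear combinations of the unnormalized outputs. In (iii), the exponent does not depend on $\gamma$. The powers of $Q$ in (i) have not been optimized.

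### 3.1 Construction

Fix an integer $R\ge14$ such that
$$\frac{10}R\le\epsilon,\qquad \rho_R:=\frac{15+\ln(2R^2)}{R}\le\frac\epsilon{16}.$$
Throughout, $Q$ is large enough in terms of $R$. Set
$$T=\Big\lfloor\frac{Q-R}{R^2}\Big\rfloor,\quad n=\Big\lfloor\frac{T^2}{R^3}\Big\rfloor,\quad M=\Big\lfloor\frac d{n^2R^2}\Big\rfloor,\quad D=\Big\lfloor\frac{\sqrt n}{R^3}\Big\rfloor,\quad c=\frac1{9R^7}.$$
Then $n\le Q^2/R^7$, $M/n^2\ge d/Q^8\ge d^{1/9}$ and $D/9\ge cQ$.

Let $z$ be uniform on $[\![0,R-1]\!]^n$ and let $s(z)=\sum_pz_p$. Let $\mathcal T$ be a set of $T$ consecutive integers containing all those at distance less than $T/2$ from $n(R-1)/2$. Then $\mathcal T\subset[0,n(R-1)]$, and Chebyshev's inequality gives
$$P\big(s(z)\notin\mathcal T\big)\le\frac{nR^2}{3T^2}\le\frac1{3R}.\tag1$$

The categories in $\mathcal A=[\![1,R]\!]$ are the *frequent* ones. For an integer $\tau$, let $\bar\tau$ be the element of $\mathcal A$ congruent to $\tau$ modulo $R$. The *rare* categories, $\mathcal B=[\![R+1,Q]\!]$, are partitioned into groups $(G_\tau)_{\tau\in\mathcal T}$ of size at least $R^2$. For $G\subset\mathcal B$, let $\nu_G$ be the average of the uniform distributions on $\mathcal A$ and on $G$.

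Let $\iota$ be an increasing map from $[\![1,n]\!]^2\times[\![1,M]\!]\times[\![0,R-1]\!]^2$, ordered lexicographically, into $\mathbb N$. Its range has at most $d$ elements. For an array $a=(a_{pq})\in[\![1,M]\!]^{n\times n}$, define the unit vector
$$\phi(a,z)=\frac1n\sum_{p,q=1}^ne_{\iota(p,q,a_{pq},z_p,z_q)}.$$

With $a$ uniform and independent of $z$, the distribution $P_\iota$ produces three types of examples.

| Type | Probability | $X$ | $Y$ |
|---|---|---|---|
| 1 | $1-2/Q$ | $\phi(a,z)$ | $\overline{s(z)}$ |
| 2 | $1/Q$ | $\phi(a,z)/Q$, given $s(z)\in\mathcal T$ | drawn from $\nu_{G_{s(z)}}$ |
| 3 | $1/Q$ | $0$ | drawn from $\nu_{\mathcal B}$ |

The family $\mathcal P$ consists of all the $P_\iota$.

On type 1, the WW machine will be unable to tell the frequent categories apart, but it will rank the group $G_{s(z)}$ just below them. That group is large enough to receive most of the softmax mass, and the combiner can read the label from it.

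### 3.2 Behaviour of the WW machine

Three lemmas make this precise.

**Lemma 1.** *Let $G\subset\mathcal B$ with $|G|\ge2R$. For $u\in\mathbb R^Q$, let $\mathcal E_G(u)=\sum_y\nu_G(y)\ell(u,y)-\frac{3R+|G|-2}2$. Then*
$$2Q\,\mathcal E_G(u)\ge\sum_{y\in\mathcal A,\;k\in G}|1+u_k-u_y|+\sum_{k\in G,\;l\in\mathcal B\setminus G}(1+u_l-u_k)_+ .$$
*Moreover, $\mathcal E_G(u)=0$ if $u$ equals $1$ on $\mathcal A$, equals $0$ on $G$, and is at most $-1$ elsewhere.*

*Proof.* We group the terms by pairs of categories. Since $(1+r)_++(1-r)_+\ge2$, the pairs inside $\mathcal A$ contribute at least $(R-1)/2$, and those inside $G$ at least $(|G|-1)/2$. A pair $(y,k)\in\mathcal A\times G$, with $r=1+u_k-u_y$, contributes
$$\frac{r_+}{2R}+\frac{(2-r)_+}{2|G|}\ge\frac1{|G|}+\frac{|r|}{2|G|},$$
because $|G|\ge2R$. A pair $(k,l)\in G\times(\mathcal B\setminus G)$ contributes $(1+u_l-u_k)_+/(2|G|)$. The remaining terms are nonnegative. Summing and using $|G|\le Q$ gives the inequality. In the case stated last, each bound is an equality and the remaining terms vanish. ∎

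Let $L(h)=\mathbb E\,\ell(h(X),Y)$. For $\tau\in\mathcal T$, define
$$v_\tau=n\sum_{p,q,j,r,r'}\Big(r-\frac\tau n\Big)\Big(r'-\frac\tau n\Big)e_{\iota(p,q,j,r,r')}.$$
Then $\langle v_\tau,\phi(a,z)\rangle=(s(z)-\tau)^2$ and $\|v_\tau\|^2\le d(nR^2)^2\le Q^4d$.

Set $h^*_k=1$ for $k\in\mathcal A$ and $h^*_k=-Q\langle v_\tau,\cdot\rangle$ for $k\in G_\tau$, and then subtract the mean of the components. The subtraction leaves the loss unchanged and does not increase the norm, so $\|\bar h^*\|^2\le Q^7d$.

We call $(a,z)$ *good* for $h$ if $s(z)\in\mathcal T$ and, at the point $\phi(a,z)$:

- the softmax of $h$ gives mass at least $1-6/R$ to $G_{s(z)}$;
- $\max_lh_l-h_y\le2$ for all $y\in\mathcal A$.

**Lemma 2.** *Let $h$ be affine and let $\delta=L(h)-L(h^*)$. Then $\delta\ge0$, and a uniform pair $(a,z)$ is good for $h$ with probability at least $1-1/(3R)-6Q^3\delta$.*

*Proof.* On type 1, dropping the rare categories and the positive parts gives
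$$\ell(h(X),Y)\ge R-1+\sum_{k\in\mathcal A}\big(1-R\,\mathbb 1_{\{Y=k\}}\big)h_k(X).$$
Each $h_k(\phi(a,z))$ is a sum of terms depending only on some $(a,z_p,z_q)$. Since $n\ge3$, the label is uniform on $\mathcal A$ and independent of each such triple. The expected loss on type 1 is therefore at least $R-1$, which is the value attained by $h^*$.

By Lemma 1, the quantities $\mathcal E_G$ are nonnegative, and they vanish for $h^*$ on types 2 and 3. Hence
$$Q\delta\ge\mathbb E\Big[\mathcal E_{G_{s(z)}}\big(h(\phi(a,z)/Q)\big)\,\Big|\,s(z)\in\mathcal T\Big]+\mathcal E_{\mathcal B}\big(h(0)\big)\ge0.$$
We may assume $6Q^3\delta\le1$, so that $\mathcal E_{\mathcal B}(h(0))\le1/(6Q^2)$. By (1) and Markov's inequality, with the announced probability we have $s(z)\in\mathcal T$ and $\mathcal E_G(h(\phi/Q))\le1/(6Q^2)$, where $G=G_{s(z)}$ and $\phi=\phi(a,z)$.

Let $\eta=1/(3Q)$, $y\in\mathcal A$, $k\in G$ and $l\in\mathcal B\setminus G$. Lemma 1 gives:

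- at $\phi/Q$: $\ |1+h_k-h_y|\le\eta$ and $h_l-h_k\le\eta-1$;
- at $0$: $\ |1+h_k-h_y|\le\eta$ and $|h_l-h_k|\le2\eta$.

As $h$ is affine, $h(\phi)=Qh(\phi/Q)-(Q-1)h(0)$. At $\phi$, we thus have
$$|1+h_k-h_y|\le\tfrac23,\qquad h_l-h_k\le1-Q .$$
This implies the second condition of goodness. The softmax mass outside $G$ is at most $Re^{5/3}+Qe^{1-Q}\le6R$ times the mass of any one $k\in G$. It is therefore at most $6R/|G|\le6/R$. ∎

**Lemma 3.** *Let $\hat h$ be the linear WW machine, with $Q^{13}\le\lambda\le m/(Q^{11}d)$. With probability at least $1-1/R$ over the sample and an independent uniform pair $(a,z)$, this pair is good for $\hat h$.*

*Proof.* Let $L_m$ be the empirical counterpart of $L$, and let $W^2=mQ/\lambda$. Comparison with $h=0$ shows that $\hat h$ has norm at most $W$ and that $L_m(\hat h)\le Q$.

Each example $(0,y)$ has probability at least $1/(2Q^2)$. Let $F$ be the event that each occurs at least $m/(4Q^2)$ times. By Chernoff's bound, $P(F^c)\le Qe^{-m/(16Q^2)}$. On $F$, the bound on $L_m(\hat h)$ forces $|b_k-b_y|\le4Q^3$ for all $k,y$.

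Let $\mathcal H_0$ be the class of affine functions satisfying these bounds on the norm and on the biases. It contains $h^*$. The loss is a sum, over fewer than $Q^2$ pairs $(y,k)$, of functions
$$(x,y')\mapsto\big(\mathbb 1_{\{y'=y\}}(\langle w,x\rangle+b)\big)_+,\qquad\|w\|\le2W,\quad|b|\le5Q^3 .$$
Symmetrization and contraction, applied to each pair, give
$$\mathbb E\sup_{\mathcal H_0}(L-L_m)\le\frac{2Q^2(2W+5Q^3)}{\sqrt m}\le5Q^{-4},$$
since $W/\sqrt m\le Q^{-6}$ and $m\ge Q^{24}$. By optimality of $\hat h$,
$$\big(L(\hat h)-L(h^*)\big)\mathbb 1_F\le\sup_{\mathcal H_0}(L-L_m)-(L-L_m)(h^*)+\frac{\lambda Q^7d}m .$$
This also holds outside $F$, where the right-hand side is nonnegative. Taking expectations bounds the left-hand side by $6Q^{-4}$ on average. By Lemma 2, the probability of failure is at most $1/(3R)+36/Q+P(F^c)\le1/R$. ∎

### 3.3 Behaviour of the expansions

We use the convention $\mathrm{sgn}(0)=1$. The next result is the asymptotic Gotsman–Linial bound. Since its source is a recent preprint, a proof is given in the appendix.

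**Lemma 4 ([12]).** *Let $F$ be a polynomial of degree at most $D_0$ on $\{-1,1\}^n$. Flipping a uniformly chosen coordinate of a uniform point changes $\mathrm{sgn}\,F$ with probability at most $8D_0/\sqrt n$.*

For a set $A\subset\mathbb N$ of size $n^2$, let $\psi(A)=\frac1n\sum_{\omega\in A}e_\omega$. Two pairs $(A,A')$ and $(B,B')$ of such sets have the same *order type* if an increasing bijection from $A\cup A'$ to $B\cup B'$ maps $A$ to $B$ and $A'$ to $B'$.

A function $\kappa$ is *order-invariant on* $\Omega\subset\mathbb N$ if, for $A,A'\subset\Omega$ and $\vartheta\in\{0,1/Q,1\}$, the value $\kappa(\vartheta\psi(A),\psi(A'))$ depends only on $\vartheta$ and on the order type of $(A,A')$. Invariant functions are order-invariant on $\mathbb N$.

**Lemma 5.** *If $\kappa$ is bounded and $\gamma>0$, then $\tilde\kappa=\gamma\lfloor\kappa/\gamma\rfloor$ is order-invariant on some infinite set $\Omega$.*

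*Proof.* Colour each set $E\subset\mathbb N$ of size $2n^2$ by the table of the values $\tilde\kappa(\vartheta\psi(A),\psi(A'))$ for $A,A'\subset E$. The table is indexed by $\vartheta$ and by the ranks in $E$ of the elements of $A$ and $A'$. There are finitely many colours, so Ramsey's theorem provides an infinite monochromatic set $\Omega$.

For $A,A'\subset\Omega$, complete $A\cup A'$ to a set $E$ with larger elements of $\Omega$. The ranks then depend only on the order type. ∎

**Lemma 6.** *Let $\Omega$ contain the range of $\iota$, let $m\le d^{D/9}$, and let $x_1,\dots,x_m$ belong to the support of $X$ under $P_\iota$. If $h_k=b_k+\sum_i\kappa_{ik}(x_i,\cdot)$ and all the $\kappa_{ik}$ are order-invariant on $\Omega$, then $\mathrm{err}(h)\ge1-10/R$.*

*Proof.* Write $x_i=\vartheta_i\phi(a^i,z^i)$ and consider a test point $\phi(a,z)$ of type 1. Let $I_i=\{(p,q):a_{pq}=a^i_{pq}\}$. Then
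$$P\big(\exists i,\ |I_i|>D\big)\le m\,(n^2/M)^{D+1}\le d^{-1/9}\le1/Q .$$
Fix an array $a$ for which every $I_i$ has at most $D$ elements.

The vectors $\phi(a^i,z^i)$ and $\phi(a,z)$ each have one nonzero coordinate per block $(p,q)$. The order type of their supports is determined by the lexicographic comparisons of $(a^i_{pq},z^i_p,z^i_q)$ with $(a_{pq},z_p,z_q)$. These involve $z$ only when $(p,q)\in I_i$. Consequently, each difference
$$F_{kl}(z)=(h_k-h_l)(\phi(a,z))$$
is a sum of functions that each depend on at most $2D$ coordinates of $z$.

Let $z'$ be obtained from $z$ by redrawing one uniformly chosen coordinate. The pair $(z,z')$ can be generated as follows. Draw independent uniform vectors $z^{(1)}$ and $z^{(-1)}$. Draw a uniform $\sigma\in\{-1,1\}^n$ and set $z_p=z_p^{(\sigma_p)}$. Obtain $z'$ in the same way after flipping one uniformly chosen coordinate of $\sigma$.

Given $z^{(\pm1)}$, the function $F_{kl}$ is a polynomial of degree at most $2D$ in $\sigma$. By Lemma 4, its signs at $z$ and $z'$ differ with probability at most $16D/\sqrt n$.

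Let $f(z)$ be the smallest $k\in\mathcal A$ that maximizes $h_k(\phi(a,z))$ over $\mathcal A$. It is determined by the signs of the $F_{kl}$ with $k<l\le R$, so
$$P\big(f(z)\ne f(z')\big)\le\binom R2\frac{16D}{\sqrt n}\le\frac8R .$$
The label $\overline{s(z)}$ is uniform on $\mathcal A$ and independent of $z'$, so it equals $f(z')$ with probability $1/R$. It therefore equals $f(z)$ with probability at most $9/R$. A correct classification requires this equality. Counting types 2 and 3 and the excluded arrays as correct gives $1-\mathrm{err}(h)\le9/R+3/Q\le10/R$. ∎

### 3.4 Proof of Theorem 1

*Proof.* (i) Let $\Pi$ be the stochastic matrix that fixes the frequent categories and sends each element of $G_\tau$ to $\bar\tau$. The function
$$g^0=\Big(1-\frac1R\Big)\Pi g^{(1)}+\frac1R\,\nu_{\mathcal B}$$
is a combiner. Its cross-entropy loss is at most:

- $-\ln(1-7/R)\le14/R$ on the good examples of type 1;
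- $\ln(2R^2)$ on the other examples of type 1;
- $\ln(2RQ)$ on types 2 and 3.

By Lemma 3, its expected cross-entropy loss is at most $\rho_R$.

For $v\in U_Q$, we have $\|v-t_y\|_2^2\le2(1-v_y)^2\le-2\ln v_y$. If $v_y\le1/2$, both losses are at least $1/4$. With either loss, the frequency of the event $\{\hat g_Y(X)\le1/2\}$ in the second sample is thus at most 8 times the mean cross-entropy of $g^0$ on that sample.

Given the first sample, as the combiner varies, these events are half-spaces in the variable $t_Y\otimes(g^{(j)}(X))_j\in\mathbb R^{NQ^2}$. The expected uniform deviation over a class of VC dimension $V$ is $O(\sqrt{V/m})$. Since $\hat g_Y(X)>1/2$ implies a correct classification,
$$\mathbb E\,\mathrm{err}(\hat g)\le8\rho_R+O\Big(\sqrt{NQ^2/m}\Big)\le\frac\epsilon2+O(Q^{-11})\le\epsilon .$$

(ii) Apply Lemma 6 with $\Omega=\mathbb N$.

(iii) Take $\Omega$ from Lemma 5, and $\iota$ with values in $\Omega$. Replacing $\kappa$ by $\tilde\kappa$ in $h$ gives a function $\tilde h$ with $|h_k-\tilde h_k|\le\gamma\|\alpha\|$. Hence $\Delta h_y>\gamma\|\alpha\|$ implies $\Delta\tilde h_y>0$, and Lemma 6 applies to $\tilde h$. ∎

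## 4 A limit on the gain

The exponent in Theorem 1 cannot be much increased for confident ensembles of affine machines that score the true category near the top. Like the lower bound, the next statement concerns the existence of a good expansion, and not a particular training algorithm.

**Theorem 2.** *Let $X$ take its values in the unit ball of $\mathbb R^d$, and let $H,\Lambda\ge1$. Let $\bar g$ be a combiner of affine machines satisfying $|h^{(j)}_k-h^{(j)}_l|\le\Lambda$ on this ball. Suppose that*
$$\mathbb E\big[1-\bar g_Y(X)\big]\le\epsilon\qquad\text{and}\qquad\forall j,\ \ P\Big(\max_lh_l^{(j)}(X)-h_Y^{(j)}(X)>H\Big)\le\epsilon .$$
*Then there is an integer $D_1=O\big(Q(H+\ln(Q\Lambda))^3\big)$ such that, for the kernel $\kappa(x,x')=(1+\langle x,x'\rangle)^{D_1}$, the best $\kappa$-expansion on an $m$-sample has expected error at most $5\epsilon+(d+1)^{D_1}/(m+1)$.*

*Proof.* Since $\bar g$ is a convex combination, some $j$ satisfies $\mathbb E[1-(S_jg^{(j)})_Y]\le\epsilon$. We drop the index $j$. With probability at least $1-5\epsilon$, the example $(x,y)$ is *regular*, meaning that $(Sg)_y\ge3/4$ and $\max_lh_l-h_y\le H$. Define
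$$\chi_{kl}(r)=\big(S_{kl}-\tfrac12\big)e^{\min(r,H+1)}-Qe^{H+1}(r-H)_+,\qquad \Gamma_k=\sum_l\chi_{kl}(h_l-h_k).$$

Consider a regular example and note that
$$\sum_l\big(S_{kl}-\tfrac12\big)e^{h_l-h_k}=\big((Sg)_k-\tfrac12\big)\sum_le^{h_l-h_k},\qquad\sum_le^{h_l-h_k}\ge1 .$$
This gives $\Gamma_y\ge1/4$. For $k\ne y$, it gives $\Gamma_k\le-1/4$ when all the $h_l-h_k$ are at most $H+1$. If one of them exceeds $H+1$, then $\Gamma_k\le-Qe^{H+1}/2\le-1/4$ as well.

Let $K=H+\ln(Q\Lambda)$. In $\chi_{kl}$, replace $\min(r,H+1)$ by the clipping of $r$ to $[-\ln(32Q),H+1]$. This changes $\chi_{kl}$ by at most $1/(64Q)$. The clipping and $(r-H)_+$ are affine combinations of $r$ and of three shifted absolute values.

By Newman's theorem [11], for $i\ge5$ a rational function of degree at most $i$ approximates $|r|$ on $[-1,1]$ within $3e^{-\sqrt i}$. Rescaling, and propagating the errors through $\chi_{kl}$, multiplies them by $e^{O(K)}$, so that $i=O(K^2)$ suffices. The exponential is evaluated on an interval of radius $O(K)$, where a Taylor polynomial of degree $O(K)$ suffices. Thus $\chi_{kl}$ is within $1/(8Q)$, on $[-\Lambda,\Lambda]$, of a rational function of degree $O(K^3)$ whose denominator is positive there.

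Substitute these functions in $\Gamma_k$ and multiply by the $Q$ denominators. We obtain polynomials $F_k$ in $x$, of degree at most $D_1=O(QK^3)$, with $F_y(x)>0>F_k(x)$ for all $k\ne y$ on regular examples.

The $F_k$ are linear forms on the feature space of $\kappa$, which has dimension at most $(d+1)^{D_1}$. Project them on the span of the training feature vectors. The result is a $\kappa$-expansion that agrees with $(F_k)$ at every point whose feature vector lies in that span. Among $m+1$ vectors, at most $(d+1)^{D_1}$ lie outside the span of the others. Exchangeability concludes the proof. ∎

Our example meets these assumptions. Take $d=Q^9$, $m=Q^{33}$ and $\lambda=Q^{13}$. By Lemma 3, there is a sample in the event $F$ for which at most a fraction $2/R$ of the pairs $(a,z)$ are not good. For that sample, $g^0$ satisfies the assumptions of Theorem 2 with $N=1$, $H=2$ and $\Lambda=2W+4Q^3=Q^{O(1)}$.

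Hence, among the ensembles satisfying these assumptions with $H=O(1)$, $\Lambda=Q^{O(1)}$ and $d=Q^9$, and for fixed $\epsilon<1/7$, the worst-case number of examples that an invariant expansion needs to reach error $6\epsilon$ lies between
$$d^{\,\Omega(Q)}\qquad\text{and}\qquad d^{\,O(Q\ln^3Q)}.$$

## 5 Conclusions and open questions

With many categories, the linear ensemble methods of [7] can gain almost the entire range of the error rate, and save a number of examples that is exponential in $Q$. In our example, the gain comes from the ranking that the WW machine computes below its top choice, rather than from diversity among the machines. The first step of the proof of Theorem 2 shows that a confident combiner can always be replaced by one that uses a single machine.

We leave open the size of the gain for small $Q$ and unconfident combiners, where diversity may be essential. We also do not know whether the margin threshold in Theorem 1(iii) can be removed.

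## Appendix: proof of Lemma 4

No originality is claimed for this statement or for its proof.

Adding a small positive constant, we may assume that $F$ has no zero on the cube. In $\mathbb R^{\{-1,1\}^n}$, let $\mathcal V_k$ be the space of polynomials of degree at most $k$, multiplied by $|F|^{1/2}$. Let $\Pi_k$ be the orthogonal projector on $\mathcal V_k\ominus\mathcal V_{k-1}$, which has rank $\binom nk$. Set $A=\sum_k(k-n/2)\Pi_k$. For a matrix, let $\|\cdot\|^2$ be $2^{-n}$ times the sum of its squared entries, so that $\|A\|^2=n/4$.

Multiplication by $\sigma_p$ is a symmetric orthogonal operator $Z_p$ mapping $\mathcal V_k$ into $\mathcal V_{k+1}$. Thus $\Pi_kZ_p\Pi_l=0$ for $|k-l|\ge2$. With the unitary operator $J=\sum_k\mathrm i^k\Pi_k$, this gives
$$2\mathrm i\,(AZ_p-Z_pA)=JZ_pJ^*-J^*Z_pJ .$$
The commutator therefore has operator norm at most 1. Its entries are $A_{\sigma\sigma'}(\sigma'_p-\sigma_p)$, so the off-diagonal entries of $A$ are at most $1/2$ in absolute value.

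Let $\mu_j$ be the part of $\|A\|^2$ carried by pairs at Hamming distance $j$. Summing the squared norms of the $n$ commutators gives $\sum_jj\mu_j\le n/4=\sum_j\mu_j$. Hence $\sum_{j\ge2}\mu_j\le\mu_0$.

Let $V$ be multiplication by $v(\sigma)=\mathrm{sgn}F(\sigma)\prod_p\sigma_p$. The parity is orthogonal to the polynomials of degree less than $n$, so $\Pi_kV\Pi_l=0$ for $k+l<n-D_0$. As $V$ is orthogonal, the numbers $\|\Pi_kV\Pi_l\|^2$ form the law of a pair $(k,l)$ with binomial $(n,1/2)$ marginals.

Put $\xi=k-(n-D_0)/2$ and $\xi'=l-(n-D_0)/2$. Since $\xi+\xi'\ge0$, we have $(\xi+\xi')^2\le2(\xi|\xi|+\xi'|\xi'|)$. By symmetry of $k-n/2$, we have $\mathbb E\,\xi|\xi|\le D_0\sqrt n/2+D_0^2/4$. Consequently,
$$\|AV+VA\|^2=\mathbb E(k+l-n)^2=\mathbb E(\xi+\xi')^2-D_0^2\le2D_0\sqrt n .$$
The pairs with $v(\sigma)=v(\sigma')$ thus carry at most $D_0\sqrt n/2$ of $\|A\|^2$. They include the diagonal and the edges along which $\mathrm{sgn}\,F$ changes.

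Let $\pi$ be the proportion of such edges. The other edges carry at most $n(1-\pi)/4$, and the pairs at distance at least 2 carry at most $\mu_0\le D_0\sqrt n/2$. Therefore $n/4\le D_0\sqrt n+n(1-\pi)/4$, which gives $\pi\le4D_0/\sqrt n$. ∎
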